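# Minimax-Optimal Learning for CMDP with Adversarial Loss, without Resets or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in a constrained Markov decision process (CMDP) with unknown transitions, adversarial losses and stochastic constraints, when each episode starts wherever the previous one ended. No policy is assumed to mix. We assume only that a wrong starting state can be made up for, with constant probability, within one episode of $H$ steps. For a suitable $H$, this covers episodic, uniformly mixing and all communicating MDPs. With $S$ states, $A$ actions, $T$ steps and a fixed number of constraints, we prove that the regret and the constraint violation can both be kept at $\widetilde O(\sqrt{HSAT}+HS^3A)$, with no Slater or Lagrange multiplier condition. A lower bound of $\Omega(\sqrt{HSAT})$ holds already for one fixed, known loss. Hence, for large $T$, adversarial losses, constraints and the absence of resets together cost at most logarithmic factors. The algorithm is obtained by minimax duality and is not computationally efficient.

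## 1 Introduction

A CMDP describes a controller that must keep its losses low while respecting budgets. In many applications, such as data centers and service networks, the dynamics are unknown, prices change unpredictably, and the system is never restarted.

Qiu, Wei, Yang, Ye and Wang (2020) handled the first two difficulties. For $K$ episodes of length $H$ that all start from the same state, their upper confidence primal-dual algorithm has regret and violation $\widetilde O(HS\sqrt{AK})$, provided the Lagrange multipliers are bounded. The lower bound in that model is $\Omega(H\sqrt{SAK})$, which equals $\Omega(\sqrt{HSAT})$ for $T=KH$.

The reset matters. It guarantees that an error in the estimated transitions is forgotten after $H$ steps. Most work on a single trajectory obtains the same guarantee by assuming that every policy mixes quickly. That assumption already fails when the controller can choose to stay in either of two states. For a fixed loss, neither assumption is needed (Jaksch et al., 2010).

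The main contribution of this paper is to show that the optimal rate $\widetilde\Theta(\sqrt{HSAT})$ survives when the losses are adversarial, constraints are present, and there are no resets and no mixing. To our knowledge, this rate is new even without constraints. There are three challenges.

**(1)** The state distribution of the comparator may never settle, and it can be very sensitive to the unknown kernel. We show that the marginals of every $S$-state Markov chain are a mixture of deterministic sequences from one fixed family of size $e^{\widetilde O(S)}$.

**(2)** The adversary knows the kernel, so its losses can be correlated with the learner's estimation errors, which have $S^2A$ degrees of freedom. We pass to a Bayesian game in which the learner forecasts the losses using its own data. The correlation that remains is a product of two small information terms.

**(3)** The optimistic value functions depend on the data, and uniform concentration would cost a factor $\sqrt S$. We compare them with data-independent reference values. Without resets, the two differ by a drifting offset. We remove the offset by telescoping variances across episodes.

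## 2 Related Work

*With resets.* Rosenberg and Mansour (2019) and Jin et al. (2020) obtained $\widetilde O(HS\sqrt{AK})$ for adversarial losses and unknown transitions. Tiapkin et al. (2024) removed the extra $\sqrt S$ under full information, and Kulkarni et al. (2026) did so under bandit feedback. Li and Tsuchiya (2026) and Zhang (2026) reached the minimax rate. Constrained versions are studied by Qiu et al. (2020), Stradi et al. (2025), and Zuo and Stradi (2026).

*Without resets, adversarial losses.* Even-Dar et al. (2009) and, with constraints, Wei et al. (2018) assume a known and uniformly mixing kernel. The closest work without mixing is by Chandrasekaran and Tewari (2021). For a known communicating MDP with diameter $D$ and one state where the learner can wait, they obtain $\widetilde O(D^2\sqrt{ST})$ in exponential time. On that class our bound is $\widetilde O(D\sqrt{SAT})$ for large $T$, with an unknown kernel. Dai et al. (2022) treat bandit feedback with a known kernel. There $\widetilde\Omega(T^{2/3})$ is unavoidable (Dekel et al., 2014), which is why we assume full information.

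*Without resets, fixed losses.* Jaksch et al. (2010) proved the bounds $\widetilde O(DS\sqrt{AT})$ and $\Omega(\sqrt{DSAT})$. Zhang and Ji (2019) closed the gap with an inefficient algorithm. Yu et al. (2026) study long-run average constraints.

*Techniques.* The passage to a Bayesian game follows Abernethy et al. (2009) and Bubeck et al. (2015), and the information accounting follows Russo and Van Roy (2016). Span truncation is from Fruit et al. (2018). Comparison with true optimal values through variances is from Azar et al. (2017) and Zhang and Ji (2019). Exponentially growing constraint weights appear in Sinha and Vaze (2024). Lemma 6.1 reuses random maps across dyadic scales, in the spirit of Nisan (1992).

## 3 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$, and write $x=(s,a)$. A single trajectory of $T=KH$ steps is cut into episodes $k=0,\dots,K-1$ with steps $h=0,\dots,H-1$. The learner observes $s_{k,h}$, chooses $a_{k,h}$, and moves to $s_{k,h+1}\sim P(\cdot\mid x_{k,h})$. The kernel $P$ is unknown, and there is no reset: $s_{k+1,0}=s_{k,H}$.

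The losses $f_{k,h}:\mathcal S\times\mathcal A\to[0,1]$ are fixed in advance by an adversary who knows $P$ and the algorithm. The costs $g^k:\mathcal S\times\mathcal A\to[0,1]^I$, with $I\ge1$, are i.i.d. over episodes and independent of the transitions. Their mean $g$ is unknown. The functions $f_k=(f_{k,h})_h$ and $g^k$ are revealed when episode $k$ ends. The budgets $c\in[0,H]^I$ are known.

**Assumption 3.1 (recovery).** The learner knows $H$ and a set $\mathcal S_0\ni s_{0,0}$ with two properties.

1. From any state of $\mathcal S_0$, every policy is in $\mathcal S_0$ after $H$ steps.
2. For all $s,y\in\mathcal S_0$ and every policy run from $y$, there is a policy run from $s$ such that the two laws of the state after $H$ steps are within total variation $1/2$.

Policies here may be randomized and history-dependent. The recovering policy may depend on $P$, and the learner is not given it.

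**Remark 3.2.** Section A verifies the assumption in the following cases. It also shows that $H$ cannot be replaced by the diameter in general.

| Model | Valid $H$ |
|---|---|
| Episodes with resets | the episode length |
| Uniform mixing time $t_{\rm mix}$ | $\lceil t_{\rm mix}\rceil$ |
| Diameter $D$, a waiting action in every state | $\lceil 2D\rceil$ |
| Diameter $D$, a waiting action in one state | $O(D^2)$ |
| Any communicating MDP | some finite value |

A *comparator* is a stationary randomized policy $\pi^\circ$ together with any initial law $\mu$ on $\mathcal S_0$. Let $q_{k,h}$ be the law of its pair at step $(k,h)$, and $\mu_k$ the law of its state at the start of episode $k$. The comparator is *feasible* if
$$\mathbb E^{\pi^\circ}\Big[\sum_{h<H}g_i(x_h)\,\Big|\,s_0=s\Big]\le c_i\qquad\text{for all } i \text{ and all } s\in\textstyle\bigcup_k\operatorname{supp}\mu_k .$$
Thus each episode must meet its budget in expectation, given the state where it starts. When $\mathcal S_0$ is a single state, this is the constraint of Qiu et al. (2020). We assume that a feasible comparator exists, and define
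$$\mathrm{Regret}(T)=\mathbb E\sum_{k,h}f_{k,h}(x_{k,h})-\inf_{\text{feasible}}\sum_{k,h}\langle f_{k,h},q_{k,h}\rangle,$$
$$\mathrm{Violation}(T)=\max_i\Big[\sum_k\Big(\sum_h g_i^k(x_{k,h})-c_i\Big)\Big]_+ .$$
With zero costs, $\mathrm{Regret}(T)$ dominates the usual policy regret.

We write $Pv(x)$ and $\mathrm{Var}_x(v)$ for the mean and variance of $v$ under $P(\cdot\mid x)$. The letter $C$ denotes absolute constants that may change from line to line. The notation $\widetilde O$ hides powers of $\log(2SAIT)$.

## 4 Proposed Algorithm

The algorithm repeatedly plays an auxiliary game that stops when too much violation has accumulated. Put
$$\iota=10I\log(2SAIT),\qquad \gamma=\sqrt{\iota SA/K},\qquad \kappa=S\gamma,\qquad n=\lceil1/\gamma\rceil .$$
Then $\gamma T=\sqrt{\iota HSAT}$ and $\kappa^2T=\iota HS^3A$. Episodes are grouped into *blocks* of $n$, the last of which may be shorter.

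**The stopped game.** Replace the random costs by an arbitrary fixed sequence $\underline g^k$, with $\underline g^k$ announced before episode $k$. Losses and costs take values in a fixed finite subset of $[0,1]$. For a kernel $P'$, let $G_k^{P'}(\pi,s)\in[0,H]^I$ be the expected total of $\underline g^k$ over an episode that follows $\pi$ from $s$.

Fix a comparator, not necessarily feasible. Let $\mathrm{Reg}_m$ be the learner's realized loss minus the comparator's expected loss over the first $m$ episodes. Let $\mathrm{Viol}_m$ be the violation over those episodes, computed with the costs $\underline g^k$. Given a threshold $M\ge0$, let $\tau$ be the first block end at which $\mathrm{Viol}_\tau>M$, or $K$ if there is none. The learner pays
$$U=\mathbb E[\mathrm{Reg}_\tau+\mathrm{Viol}_\tau]-2X,\qquad X=\sum_k\mathbb E_{s\sim\mu_k}\max_i\big[G^P_{k,i}(\pi^\circ,s)-c_i\big]_+ .$$
Proposition 5.3 supplies a strategy with $U\le R$ on every instance.

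> **Algorithm 1 (confidence parameter $\delta$).**
>
> 1. Let $\underline g^0=0$. For $k\ge1$, let $\underline g^k$ be $[\frac1k\sum_{j<k}g^j-w_k]_+$, rounded down to multiples of $1/T$. Here $w_k=\sqrt{\log(6SAIT^2/\delta)/(2k)}$.
> 2. For phases $j=0,1,\dots$, start the strategy of Proposition 5.3 from the current state on the remaining episodes, with $M=4R$. Give it the costs $\underline g^k$ and the losses $2^{-j}f_k$, rounded down to multiples of $1/T$. When it stops, begin the next phase.

### 4.1 Computing Optimistic Policies

**A finite game.** Partition the triples $\theta=(P,\mu,\pi^\circ)$ that satisfy Assumption 3.1 into cubes of side $1/(SAT^2)$. Keep one triple from each nonempty cube. The logarithm of the number kept is
$$\beta\le CS^2A\log(2SAT).$$
Within a cube, the laws of a $T$-step trajectory differ by $O(1/T)$ in total variation, so $U$ changes by $O(1)$.

Both players now have finitely many pure strategies, and an optimal mixed strategy for the learner solves a finite linear program. By von Neumann's theorem, its value is at most $R$ if every prior on instances admits a response with average payment at most $R$. We construct such a response.

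**Forecasts.** Fix a prior. Let $\Theta$ be the random triple, and let $o_k=(f_k,\underline g^{k+1})$ be the observation after episode $k$. The prior may correlate all of these arbitrarily. Define three filtrations $\mathcal L_k\subseteq\mathcal G_k\subseteq\mathcal F_k$:

- $\mathcal L_k$ is generated by $\underline g^0,o_0,\dots,o_{k-1}$.
- $\mathcal G_k$ adds the learner's paths in the blocks before the one containing $k$.
- $\mathcal F_k$ adds all its paths up to and including episode $k$.

Let $p_k^{\mathcal L},p_k^{\mathcal G},p_k^{\mathcal F}$ be the corresponding conditional laws of $o_k$, and let $p_k^\Theta$ be its law given $(\Theta,\mathcal L_k)$. Since the adversary is oblivious,
$$\text{the law of } o_k \text{ given } (\Theta,\mathcal F_k) \text{ is also } p_k^\Theta. \tag{1}$$

**Estimates.** At the start of a block, let $N(x)$ be the number of plays of $x$ so far, and $N^+=\max\{N,1\}$. Let $\widehat P$ be the empirical kernel, taken uniform where $N=0$. Define the bonus and the confidence set
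$$b(x)=\frac{5H\iota}{\gamma N^+(x)},\qquad \mathcal C=\Big\{P':\ \big|\sqrt{P'(y|x)}-\sqrt{\widehat P(y|x)}\big|\le\sqrt{\iota/N^+(x)}\ \ \forall x,y\Big\}.$$

**Multipliers.** In episode $k$ the learner also chooses a slack $\sigma_k\in[0,H]^I$. Let $y_k=\sum_h\underline g^k(x_{k,h})+\sigma_k-c$, and let $Q$ be the sum of $y_k$ over earlier blocks. Throughout the block, use
$$\lambda_i=\frac{e^{\eta Q_i}}{1+\sum_je^{\eta Q_j}},\qquad \eta=\frac1{2nHS},\qquad \ell_{k,h}=f_{k,h}+\lambda^\top\underline g^k\in[0,2].$$

Let $\mathcal D$ be the set of deterministic $H$-step Markov policies. For a mixture $\omega$ over $\mathcal D$, define $G_k^{P'}(\omega,s)$ by averaging.

> **Algorithm 2 (response to a prior, one block).** Work backward through the block, over all possible sequences of observations. Let $u_k^+=u_{k+1}$, except that $u_k^+=0$ in the last episode of the block.
>
> 1. Put $\bar\ell_{k,h}=\mathbb E[\ell_{k,h}\mid\mathcal G_k]$ and $\bar u_k=\mathbb E[u_k^+\mid\mathcal G_k]$.
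> 2. For $\pi\in\mathcal D$, put $V^\pi_{k,H}=\bar u_k$ and, with $x=(s,\pi_h(s))$,
> $$V^\pi_{k,h}(s)=\big[\bar\ell_{k,h}(x)+\widehat PV^\pi_{k,h+1}(x)-b(x)\big]_+ .$$
> 3. For $s\in\mathcal S_0$, minimize over mixtures $\omega$, slacks $\sigma$ and kernels $P'\in\mathcal C$:
> $$v_k(s)=\min\Big\{\mathbb E_{\pi\sim\omega}V^\pi_{k,0}(s)+\lambda^\top\sigma+\tfrac1S\big\|G_k^{P'}(\omega,s)+\sigma-c\big\|_\infty\Big\}.$$
> 4. Put $\rho_k=\max_{\mathcal S_0}v_k-10H$. Let $u_k=[v_k-\rho_k]_+$ on $\mathcal S_0$, and $u_k=0$ elsewhere.
>
> In episode $k$, take the minimizer in step 3 at $s_{k,0}$, use its slack, and follow a policy drawn from its mixture.

By construction $0\le u_k\le10H$ and $0\le V^\pi_{k,h}\le B:=12H$. The last term in step 3 keeps the increments of $Q$ small, so that $\lambda$ can stay fixed for a whole block. Its weight $1/S$ is small enough that a crude estimate of this term suffices.

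## 5 Main Results

**Theorem 5.1.** Suppose Assumption 3.1 holds and a feasible comparator exists. For every $\delta\in(0,1)$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le\widetilde O\big(\sqrt{IHSAT}+IHS^3A\big),$$
and, with probability at least $1-\delta$,
$$\mathrm{Violation}(T)\le\widetilde O\big(\sqrt{IHSAT}+IHS^3A\big)\log(2/\delta).$$

**Theorem 5.2.** Let $S,A\ge2$, $H\ge1$ and $T\ge2HSA$. Every algorithm has regret at least $\sqrt{HSAT}/450$ on some instance satisfying Assumption 3.1. The instance has zero costs and one fixed, known loss function.

For fixed $I$ and $T\ge HS^5A$, the minimax regret is therefore $\widetilde\Theta(\sqrt{HSAT})$.

The violation bound cannot be improved in general either. Domingues et al. (2021) give episodic instances that share one loss function and one optimal value, and that force regret $\Omega(H\sqrt{SAK})$. In our notation, their range is $C\log S\le H\le S/C$ and $K\ge SA$. If their loss is used as the cost and their optimal value as the budget, the expected violation is at least their regret.

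Theorem 5.1 follows from the next result.

**Proposition 5.3.** There is an $R=\widetilde O((\gamma+\kappa^2)T)$, nondecreasing in $K$ and at least $H+H\sqrt K$, with the following property. For every threshold $M$ and initial state, some strategy has $U\le R$ on every instance of the stopped game.

## 6 Theoretical Analysis

This section proves Proposition 5.3 and Theorem 5.1 from six lemmas. The lemmas are proved in Section B, and Theorem 5.2 in Section C.

### 6.1 Proof of the Bound for the Stopped Game

We may assume that $\kappa$ is below a small absolute constant, since otherwise $U\le2T\le C\kappa^2T$. Fix a prior and run Algorithm 2 for all $K$ episodes. Note that $\{k<\tau\}\in\mathcal G_k$.

**Lemma 6.1.** There is a set $\mathcal Z$ of sequences $(z_0,\dots,z_T)$ of state-action pairs, with
$$\log|\mathcal Z|\le\log S+S\log A+S(1+\log_2T)\log S,$$
that has the following property. For every kernel and comparator, there is a law on $\mathcal Z$ under which each $z_t$ is distributed as the comparator's pair at time $t$.

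**Lemma 6.2.** Let $\Delta_k=\mathrm{TV}(p_k^\Theta,p_k^{\mathcal G})+\mathrm{TV}(p_k^\Theta,p_k^{\mathcal L})$. Then
$$\mathbb E\sum_k\Delta_k\le\sqrt{2K\beta},\qquad \mathbb E\sum_k\mathrm{TV}(p_k^{\mathcal F},p_k^{\mathcal G})\le\beta\sqrt{2n}.$$

**Reference values.** Let $J$ be the optimal value under $P$ of an $H$-step problem with losses in $[0,2]$ and terminal values in $[0,10H]$. Assumption 3.1 gives
$$|J(s)-J(y)|\le2H+5H=7H\qquad(s,y\in\mathcal S_0).\tag{2}$$

Round each coordinate of $\lambda$ down to a multiple of $1/(SI)$ to obtain $\lambda^*$. Put $\ell^*_{k,h}=f_{k,h}+\lambda^{*\top}\underline g^k$, so that $|\ell-\ell^*|\le1/S$. Working backward through the block, define
$$V^*_{k,H}=\bar u_k^*,\qquad V^*_{k,h}(s)=\min_a\{\bar\ell^*_{k,h}(s,a)+PV^*_{k,h+1}(s,a)\},$$
$$\rho_k^*=\min_{\mathcal S_0}V^*_{k,0},\qquad u_k^*=(V^*_{k,0}-\rho_k^*)\mathbf 1_{\mathcal S_0}.$$
Here $u_k^{*+}$ is defined from $u^*_{k+1}$ as in Algorithm 2. The functions $\bar\ell^*_{k,h}$ and $\bar u^*_k$ are the averages of $\ell^*_{k,h}$ and $u_k^{*+}$ over $o_k\sim p_k^{\mathcal L}$, with $P$ and $\lambda^*$ held fixed.

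By (2) and induction, $0\le u_k^*\le10H$ and $0\le V^*_{k,h}\le B$. For each fixed value of $\lambda^*$, these functions depend on the instance but not on the learner's samples.

**Agents.** An *agent* specifies, for each $k$, a law $\nu_k$ on $\mathcal S_0$, and for each $s$ a mixture $\omega_k(s)$ and a slack $\sigma_k(s)$. All of these are $(\Theta,\mathcal G_k)$-measurable. Let $\mathbf E_k$ average over $s_0\sim\nu_k$, $\pi\sim\omega_k(s_0)$ and the path of $\pi$ under $P$, with all functions held fixed. Within a block, we require $\nu_{k+1}$ to be the law of $s_H$. Write
$$\Sigma[Y]=\mathbb E\sum_{k<\tau}\mathbf E_k[Y].$$

We use three agents.

- The *learner* has $\nu_k$ equal to the law of $s_{k,0}$ given $(\Theta,\mathcal G_k)$. It is an agent by (1).
- The *comparator* has $\nu_k=\mu_k$, follows $\pi^\circ$ written as a mixture, and uses the slack $[c-G_k^P(\pi^\circ,s)]_+$.
- The *oracle* starts each block at $s_{0,0}$, is greedy for $V^*$, and uses zero slack.

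Dropping the index $k$, define the following functions of the path:
$$\begin{aligned}
r&=\textstyle\sum_h\bar\ell_h(x_h)+\bar u(s_H)-\rho-u(s_0), &\qquad \xi&=\textstyle\sum_h(\ell_h-\bar\ell_h)(x_h)+(u^+-\bar u)(s_H),\\
e_h&=\bar\ell_h(x_h)+PV^\pi_{h+1}(x_h)-V_h^\pi(s_h), & d&=V_0^\pi(s_0)-\rho-u(s_0),\\
\bar y&=G^P(\omega(s_0),s_0)+\sigma(s_0)-c, & \psi&=\lambda^\top\sigma(s_0)+\|\bar y\|_\infty/S .
\end{aligned}$$
Here $r$ and $e_h$ are the Bellman residuals of the episode and of a step, $\xi$ is the forecast error, and $\psi\ge0$ is the penalty. Define $r^*,\xi^*,e_h^*$ in the same way from the reference values.

Given $(s_0,\pi)$, the mean of $r$ equals the mean of $\sum_he_h+d$. The mean of $r^*$ equals the mean of $\sum_he_h^*$, and $e^*_h\ge0$. With $D_h=V_h^\pi-V_h^*$, define also the model error
$$\varepsilon_h=\tfrac1H\min\big\{\kappa\mathrm{Var}_{x_h}(V^\pi_{h+1}),\ \ \gamma\mathrm{Var}_{x_h}(V^*_{h+1})+\kappa\mathrm{Var}_{x_h}(D_{h+1})\big\}.$$

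For each agent, put
$$L=\Sigma\Big[\sum_h\ell_h(x_h)\Big],\quad \mathcal R=\Sigma[r],\quad \mathcal N=\Sigma[\xi],\quad \Psi=\Sigma[\psi],\quad \mathcal E=\Sigma\Big[\sum_h\varepsilon_h\Big].$$
We have $\sum_h\ell_h(x_h)=\rho+r+\xi+u(s_0)-u^+(s_H)$. The last two terms telescope within each of the at most $\gamma K+1$ blocks, so
$$L=\mathbb E\sum_{k<\tau}\rho_k+\mathcal R+\mathcal N+O(\gamma T).\tag{3}$$
The first term on the right is the same for all agents.

**Lemma 6.3.** There is an event of probability at least $1-T^{-3}$ on which $P\in\mathcal C$ in every block and the following statements hold. They hold for every episode, every $s_0\in\mathcal S_0$ and every $\pi\in\mathcal D$, with $\mathbf E$ denoting the average over the path.

(a) We have $-\varepsilon_h\le e_h\le2b(x_h)+\varepsilon_h$. Moreover, $\mathbf E\sum_h\varepsilon_h\le C\kappa H\le H$ and $\mathbf E\sum_h\mathrm{Var}_{x_h}(V^*_{h+1})\le CH^2$.

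(b) If $v(s_0)<\rho$, then $\mathbf Er\ge H$.

(c) We have $\mathbf E\sum_h|e_h|+|d|\le C(\mathbf Er+\zeta)$, where $\zeta=C'H(\kappa+1/S)$ for an absolute constant $C'$. In particular, $\mathbf Er\ge-\zeta$.

The next lemma saves the factor $\sqrt S$. It says that an agent's model error can be large only if its residual is larger still.

**Lemma 6.4.** Every agent satisfies $\mathcal E\le\frac12[\mathcal R]_++C(\gamma+\kappa^2)T$.

**Lemma 6.5.** Every agent satisfies $\mathcal R+\Psi\ge-\mathcal E-C$. The learner also satisfies $\mathcal R+\Psi\le\mathcal E+\widetilde O(\gamma T)$.

**Lemma 6.6.** The learner satisfies $\mathbb E\,\mathrm{Viol}_\tau\le\Sigma\big[\lambda^\top\bar y+\|\bar y\|_\infty/S\big]+\widetilde O(\gamma T)$.

*Proof of Proposition 5.3.* Use the subscripts $\mathrm l$ and $\mathrm c$ for the learner and the comparator. For every agent,
$$L+\Psi-\mathbb E\sum_{k<\tau}\lambda^\top c=\Sigma\Big[\sum_hf_h(x_h)\Big]+\Sigma\big[\lambda^\top\bar y+\|\bar y\|_\infty/S\big].$$
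For the comparator, $\bar y=[G^P-c]_+$, so the last term is at most $2\mathbb EX$. By Lemma 6.6 and (3),
$$\mathbb EU\le(\mathcal R_{\rm l}+\Psi_{\rm l})-(\mathcal R_{\rm c}+\Psi_{\rm c})+\mathcal N_{\rm l}-\mathcal N_{\rm c}+\widetilde O(\gamma T).$$

*Residuals.* Since $\Psi\ge0$, Lemmas 6.4 and 6.5 give
$$\mathcal R_{\rm l}+\Psi_{\rm l}\le\tfrac12[\mathcal R_{\rm l}+\Psi_{\rm l}]_++\widetilde O((\gamma+\kappa^2)T).$$
Hence $\mathcal R_{\rm l}+\Psi_{\rm l}\le\widetilde O((\gamma+\kappa^2)T)$. If $\mathcal R_{\rm c}\ge0$, then $\mathcal R_{\rm c}+\Psi_{\rm c}\ge0$. Otherwise the same lemmas give $\mathcal R_{\rm c}+\Psi_{\rm c}\ge-C(\gamma+\kappa^2)T$.

*The comparator's forecast error.* For a fixed $z\in\mathcal Z$, evaluate $\xi_k$ along $z_{kH},\dots,z_{(k+1)H}$. The variables $\mathbf 1\{k<\tau\}\xi_k(z)$ are martingale differences for $(\mathcal G_k)$, bounded by $11H$. Each term of $\xi_k$ involves a single time. By Lemma 6.1, the comparator's total forecast error is therefore a convex combination of these martingales. Azuma's inequality gives
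$$|\mathcal N_{\rm c}|\le11H\sqrt{2K\log(2|\mathcal Z|)}=\widetilde O(\sqrt{HST}).$$

*The learner's forecast error.* Given $\mathcal F_k$, the value of $\xi_k$ on the learner's path is a function of $o_k$ with mean zero under $p_k^{\mathcal G}$. Lemma 6.2 gives
$$|\mathcal N_{\rm l}|\le22H\beta\sqrt{2n}=\widetilde O(HS^2A/\sqrt\gamma).$$
This is $\widetilde O((\gamma+\kappa^2)T)$, because $(HS^2A)^2/\gamma=(HS^3A)(HSA/\gamma)\le(\kappa^2T)(\gamma T)$.

The resulting bound on $\mathbb EU$ does not depend on the prior. The minimax argument of Section 4.1 completes the proof. ∎

### 6.2 Proof of Regret and Constraint Violation Bounds

*Proof of Theorem 5.1.* Rounding the losses changes $U$ by at most $1$, which we absorb into $R$. By Hoeffding's inequality, with probability at least $1-\delta/(3T)$,
$$0\le g-\underline g^k\le2w_k+1/T\qquad\text{for all }1\le k<K.\tag{4}$$
Condition on cost samples that satisfy (4), and fix a feasible comparator. In every phase, this comparator continues from its current law and has $X=0$.

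Let $p_j$ be the probability that phase $j$ starts. Phase $j+1$ starts only if phase $j$ ends with violation above $4R$. Apply Proposition 5.3 conditionally on the start of phase $j$. It shows that the expected regret in that phase, measured in the original losses, is at most $2^j(Rp_j-4Rp_{j+1})$. Summing over the finitely many phases,
$$-T\le\mathbb E\,\mathrm{Reg}_K\le R-R\sum_{j\ge1}2^jp_j.\tag{5}$$
The failure of (4) contributes at most $1$, so $\mathrm{Regret}(T)\le R+1$.

Inequality (5) also gives $p_j\le2^{-j}\cdot2T$. With probability at least $1-\delta/3$, there are thus at most $\lceil\log_2(6T/\delta)\rceil$ phases. A phase overshoots its threshold by at most one block, so its violation with the costs $\underline g^k$ is at most $5R$.

By (4), replacing $\underline g^k$ with $g$ adds at most $CH\sqrt{K\log(6SAIT^2/\delta)}$. Finally, $g^k$ is independent of everything up to and including the path of episode $k$. By Azuma's inequality, replacing $g$ with $g^k$ adds at most $H\sqrt{2K\log(3I/\delta)}$, with probability at least $1-\delta/3$. A union bound completes the proof. ∎

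## 7 Conclusion

Under a recovery condition alone, and for a fixed number of constraints and large $T$, CMDPs with adversarial losses and unknown transitions have minimax regret $\widetilde\Theta(\sqrt{HSAT})$. The violation can be held to the same order.

We leave three questions open. The first is whether this rate can be reached in polynomial time. The second is whether the term $HS^3A$ can be removed. The third is whether the rate persists when the comparator must meet its budget only on average over its starting states.

# Supplementary Material

## A Structure of the Recovery Condition

*Resets.* Identify the terminal state with the initial one, and let $\mathcal S_0$ consist of that state.

*Uniform mixing.* Suppose that the transition matrix of every stationary policy contracts total variation by $e^{-1/t_{\rm mix}}$. Take $\mathcal S_0=\mathcal S$. Replace the policy run from $y$ by a Markov policy with the same marginals, and run that policy from $s$.

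*Waiting in every state.* Take $\mathcal S_0=\mathcal S$. Draw a target from the desired final law, travel to it and wait. By Markov's inequality, this succeeds within $2D$ steps with probability at least $1/2$.

In the last two cases, the recovering policy simulates the run from $y$ and compares states at fixed times. After the first agreement, it continues as the simulated policy would. It suffices that an agreement occurs with probability at least $1/2$.

*Waiting in one state.* This is the argument of Chandrasekaran and Tewari (2021). Take $\mathcal S_0=\mathcal S$ and round $D$ up to an integer. An attempt lasts $4D$ steps and aims at the simulated state at its end. The waiting state is reached within $2D$ steps with probability at least $1/2$. From there, some policy is at the target after some exact time $l\le2D$ with probability at least $1/(4D+2)$. Waiting until $l$ steps remain gives success probability at least $1/(8D+4)$. So $8D+4$ attempts suffice.

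*Communicating MDPs.* Uniformly random actions give an irreducible chain. Let $\mathcal S_0$ be the cyclic class of the initial state. For a suitable multiple $H_0$ of the period, all $H_0$-step probabilities within $\mathcal S_0$ are at least some $p>0$. So $\lceil1/p\rceil$ attempts of uniform play suffice.

*The diameter alone is not enough.* Take two states and two actions. One action always changes the state. The other changes it except with probability $1/T$. The diameter is $1$. Losses vanish until time $T/2$. After that, the loss is $1$ on one parity of $s_t+t$, chosen in advance by a fair coin. Every learner loses at least $(\frac12(1-e^{-1/2})-o(1))T>0.19T$ on average. The better of the two constant policies loses at most $(\frac18(1+e^{-1}-e^{-2})+o(1))T<0.16T$ on average.

## B Proofs of the Lemmas in Section 6.1

### B.1 Proof of Lemma 6.1

Let $P_\circ$ be the state transition matrix of $\pi^\circ$. Draw the following independently:

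- a state $y\sim\mu$;
- an action $\alpha(s)\sim\pi^\circ(\cdot\mid s)$ for each $s$;
- a state $\phi_j(s)\sim P_\circ^{2^j}(s,\cdot)$ for each $s$ and each $0\le j\le\log_2T$.

For $t=2^{j_1}+\dots+2^{j_m}$ with $j_1>\dots>j_m$, put $y_t=\phi_{j_m}\circ\dots\circ\phi_{j_1}(y)$ and $z_t=(y_t,\alpha(y_t))$. No map occurs twice in a composition. Hence $y_t\sim\mu P_\circ^t$, and $z_t$ has the required law. Let $\mathcal Z$ consist of the sequences produced by all possible values of $(y,\alpha,(\phi_j)_j)$. Counting these values gives the bound. ∎

### B.2 Proof of Lemma 6.2

Write $\mathrm{Ent}$ for entropy and $\mathrm{MI}$ for mutual information. By (1),
$$\mathrm{MI}(\Theta;o_k\mid\mathcal G_k)=\mathrm{Ent}(o_k\mid\mathcal G_k)-\mathrm{Ent}(o_k\mid\Theta,\mathcal L_k)\le\mathrm{MI}(\Theta;o_k\mid\mathcal L_k).$$
By the chain rule, the right side sums over $k$ to at most $\beta$. Pinsker's inequality and Cauchy–Schwarz give the first claim.

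Probability vectors $w,w'$ satisfy $\sum\frac{(w-w')^2}{w+w'}\le2\sum(\sqrt w-\sqrt{w'})^2\le2\mathrm{KL}(w\|w')$. Hence, for every function $\varphi\ge0$,
$$\sum|w-w'|\varphi\le\sqrt{2\,\mathrm{KL}(w\|w')\textstyle\sum(w+w')\varphi^2}.\tag{6}$$

Let $w$ and $w'$ be the posteriors of $\Theta$ given $\mathcal F_k$ and $\mathcal G_k$. By (1),
$$p_k^{\mathcal F}-p_k^{\mathcal G}=\sum_\theta(w-w')(\theta)\,(p_k^\theta-p_k^{\mathcal G}).$$
Apply (6) with $\varphi(\theta)=\mathrm{TV}(p_k^\theta,p_k^{\mathcal G})$. By Pinsker's inequality,
$$\mathbb E\sum(w+w')\varphi^2=2\,\mathbb E\varphi(\Theta)^2\le\mathrm{MI}(\Theta;o_k\mid\mathcal G_k),$$
and this sums over $k$ to at most $\beta$.

Also, $\mathbb E\,\mathrm{KL}(w\|w')=\mathrm{Ent}(\Theta\mid\mathcal G_k)-\mathrm{Ent}(\Theta\mid\mathcal F_k)$. This is at most the drop in the entropy of $\Theta$ over the whole block containing $k$, so it sums over $k$ to at most $n\beta$. Cauchy–Schwarz gives the second claim. ∎

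### B.3 Proof of Lemma 6.3

**Concentration.** Condition on the instance. Generate the successive next states of each pair from an i.i.d. list, and let $\widehat P_N$ be the empirical law of the first $N$ entries. Consider the inequalities
$$\big|\sqrt{\widehat P_N(y|x)}-\sqrt{P(y|x)}\big|\le\sqrt{\iota/N},\qquad |(\widehat P_N-P)V^*_{k,h}(x)|\le\sqrt{2\mathrm{Var}_x(V^*_{k,h})\iota/N}+B\iota/N .$$
Each fails with probability at most $2e^{-\iota}$. For the first, use Chernoff's bound and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$. The second is Bernstein's inequality, since $V^*$ is deterministic for each fixed $\lambda^*$.

Take a union bound over $x,y,k,h$, over $N\le T$, and over the at most $(2SI)^I$ values of $\lambda^*$. All the inequalities then hold with probability at least $1-T^{-3}$. Call this the *good event*. On it, $P\in\mathcal C$.

On the good event, every $P'\in\mathcal C$ satisfies $|P'-P|\le4\sqrt{P\iota/N^+}+4\iota/N^+$ entrywise. Let $\|\varphi\|_\infty\le B$. Centering $\varphi$ and using Cauchy–Schwarz, then the AM–GM inequality, gives
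$$|(P'-P)\varphi(x)|\le4\sqrt{\frac{S\,\mathrm{Var}_x(\varphi)\iota}{N^+}}+\frac{8BS\iota}{N^+}\le\frac\kappa H\mathrm{Var}_x(\varphi)+\frac{(4+96\kappa)H\iota}{\gamma N^+}.\tag{7}$$
In the same way,
$$|(\widehat P-P)V^*_{h+1}(x)|\le\frac\gamma H\mathrm{Var}_x(V^*_{h+1})+\frac{(\frac12+12\kappa)H\iota}{\gamma N^+}.$$
For small $\kappa$, the last terms of these two bounds add up to at most $b(x)$. Applying (7) once to $V^\pi_{h+1}$ and once to $D_{h+1}$, we obtain
$$|(\widehat P-P)V^\pi_{h+1}(x_h)|\le b(x_h)+\varepsilon_h.$$

**Part (a).** The last inequality and the definition of $V_h^\pi$ give the bounds on $e_h$. For the lower bound, note that $\bar\ell_h+PV^\pi_{h+1}+\varepsilon_h\ge0$, so the positive part does no harm.

For functions $\varphi_h$ and a stopping time $\varsigma\le H$, telescoping gives
$$\mathbf E\sum_{h<\varsigma}\mathrm{Var}_{x_h}(\varphi_{h+1})=\mathbf E\big[\varphi_\varsigma(s_\varsigma)^2-\varphi_0(s_0)^2\big]+\mathbf E\sum_{h<\varsigma}\big[\varphi_h(s_h)^2-(P\varphi_{h+1}(x_h))^2\big].\tag{8}$$

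Since $V_h^*(s_h)\le2+PV^*_{h+1}(x_h)$, the total variance of $V^*$ is at most $B^2+4BH$. Similarly,
$$V_h^\pi(s_h)\le2+PV^\pi_{h+1}(x_h)+\tfrac\kappa H\mathrm{Var}_{x_h}(V_{h+1}^\pi).$$
So the total variance $\mathcal V$ of $V^\pi$ satisfies $\mathcal V\le B^2+4BH+24\kappa\mathcal V$. Thus $\mathcal V\le CH^2$, which proves (a).

**Part (b).** Let $J$ be the optimal value under $P$ for the losses $\bar\ell$ and the terminal value $\bar u$. Fix $y\in\mathcal S_0$. In step 3 of Algorithm 2, take an optimal policy for $J$ and zero slack. By (a) and (2),
$$v(y)\le J(y)+H+H/S\le J(s_0)+9H.$$
Hence $\rho\le J(s_0)-H$. If $v(s_0)<\rho$, then $u(s_0)=0$, and $\mathbf Er\ge J(s_0)-\rho\ge H$.

**Part (c).** By (a), $|e_h|\le e_h+2\varepsilon_h$. If $v(s_0)\ge\rho$, then $d=V_0^\pi(s_0)-v(s_0)\ge-H/S$, and so
$$\mathbf E\sum_h|e_h|+|d|\le\mathbf Er+C\kappa H+2H/S .$$
If $v(s_0)<\rho$, the left side is at most $CH$, because $\mathbf E\sum_he_h\le B$ and $|d|\le CH$. Now use (b). ∎

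### B.4 Proof of Lemma 6.4

Put $\Lambda=T(\kappa+1/S)$ and $\mathcal R^*=\Sigma[r^*]$. Lemma 6.2 gives $H\,\mathbb E\sum_k\Delta_k\le C\Lambda$. The complement of the good event contributes at most $C$ to each sum below.

**Step 1: the two residuals are comparable.** Given $(\Theta,\mathcal G_k)$, the observation $o_k$ has law $p_k^\Theta$. Therefore
$$|\Sigma[\xi]|+|\Sigma[\xi^*]|\le CH\,\mathbb E\sum_k\Delta_k\le C\Lambda.$$
Identity (3) also holds for the reference values, and $|\ell-\ell^*|\le1/S$. Subtracting the two identities shows that every agent satisfies
$$|\mathcal R^*-\mathcal R-\Gamma|\le C\Lambda,\qquad\text{where }\ \Gamma=\mathbb E\sum_{k<\tau}(\rho_k-\rho_k^*).$$
The oracle has $\mathcal R^*=0$. By Lemma 6.3(c), it also has $\mathcal R\ge-C\Lambda$. Hence $\Gamma\le C\Lambda$. Since $\Gamma$ does not depend on the agent, every agent satisfies
$$\mathcal R^*\le\mathcal R+C\Lambda.\tag{9}$$

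**Step 2: telescoping variances.** Fix an episode, and let $\mathbf{Var}_k$ denote variance under $\mathbf E_k$. Put
$$W_k=\mathbf E_k\sum_h\mathrm{Var}_{x_h}(D_{h+1}),\qquad Z_k=\mathbf E_k\sum_h|PD_{h+1}(x_h)-D_h(s_h)|.$$
We have $PD_{h+1}(x_h)-D_h(s_h)=e_h-e_h^*-(\bar\ell_h-\bar\ell_h^*)(x_h)$, and $|\bar\ell_h-\bar\ell_h^*|\le\Delta_k+1/S$. Hence
$$Z_k\le\mathbf E_k\Big[\sum_h|e_h|+r^*\Big]+H\Delta_k+H/S.$$

Apply (8) to $\varphi_h=D_h-m$, where $m=\mathbf E_kD_0(s_0)$. We have $|\varphi_h|\le2B$ and $|\mathbf E_kD_H(s_H)-m|\le Z_k$. It follows that
$$W_k\le\mathbf{Var}_k(D_H(s_H))-\mathbf{Var}_k(D_0(s_0))+6BZ_k.$$

At the start of the episode,
$$D_0(s_0)=(u_k-u_k^*)(s_0)+d+(\rho_k-\rho_k^*).$$
The offset $\rho_k-\rho_k^*$ need not be small, but it does not affect the variance. The other terms are $O(H)$, so
$$\mathbf{Var}_k(D_0(s_0))\ge\mathbf{Var}_k\big((u_k-u_k^*)(s_0)\big)-CH\,\mathbf E_k|d|.$$

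At the end of the episode, $D_H=\bar u_k-\bar u_k^*$. This function is uniformly within $10H\Delta_k$ of $\mathbb E[u_k^+-u_k^{*+}\mid\Theta,\mathcal G_k]$. The law of $s_H$ is $(\Theta,\mathcal G_k)$-measurable, and variance is convex in the function. Therefore
$$\mathbf{Var}_k(D_H(s_H))\le\mathbb E\Big[\mathbf{Var}_k\big((u_k^+-u_k^{*+})(s_H)\big)\,\Big|\,\Theta,\mathcal G_k\Big]+CH^2\Delta_k.$$

Within a block, the variance on the right equals $\mathbf{Var}_{k+1}((u_{k+1}-u_{k+1}^*)(s_0))$. In the last episode of a block it is zero. So, in expectation, the variance terms telescope to a nonpositive number. By Lemma 6.3(c) and (9),
$$\mathbb E\sum_{k<\tau}W_k\le CH\Big(\Sigma\Big[\sum_h|e_h|+|d|\Big]+\mathcal R^*+\Lambda\Big)\le CH([\mathcal R]_++\Lambda).$$

**Step 3: conclusion.** Use the second expression in the definition of $\varepsilon_h$, together with Lemma 6.3(a). This gives
$$\mathcal E\le C\gamma T+C\kappa([\mathcal R]_++\Lambda).$$
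Finally, $\kappa\Lambda=(\kappa^2+\gamma)T$, and $C\kappa\le1/2$ for small $\kappa$. ∎

### B.5 Proof of Lemma 6.5

We work on the good event. Its complement contributes at most $C$.

**Lower bound.** Fix $s_0$. If $v(s_0)<\rho$, the mean of $r+\psi$ is nonnegative by Lemma 6.3(b). Otherwise $\rho+u(s_0)=v(s_0)$. The agent's mixture and slack, together with the kernel $P$, are admissible in step 3 of Algorithm 2. Hence $\mathbb E_{\pi\sim\omega}d+\psi\ge0$. The mean of $r+\psi$ is then at least the mean of $\sum_he_h$, and $e_h\ge-\varepsilon_h$.

**Upper bound.** Let $(\omega,\sigma,P')$ be the learner's minimizer. Let $\mathbf E$ average over the episode, given $\Theta$ and the past. Since $\rho+u(s_0)\ge v(s_0)$,
$$\mathbf E[r+\psi]\le\mathbf E\sum_he_h+\tfrac1S\|G^P(\omega,s_0)-G^{P'}(\omega,s_0)\|_\infty.\tag{10}$$

Let $\varsigma$ be the first step at which $x_h$ has already been played at least $N(x_h)$ times in the current block. If there is no such step, let $\varsigma=H$. Put
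$$\chi=\sum_{h<\varsigma}b(x_h)+H\mathbf 1\{\varsigma<H\}.$$
By telescoping, the residuals from step $\varsigma$ onward have total conditional mean at most $B$. So Lemma 6.3(a) gives
$$\mathbf E\sum_he_h\le\mathbf E\sum_h\varepsilon_h+C\,\mathbf E\chi.$$

For the second term of (10), fix a policy and a constraint $i$. Let $\varphi_h\in[0,H]$ be the cost-to-go under $P'$, and put $Z=\mathbf E\sum_{h<\varsigma}|(P'-P)\varphi_{h+1}(x_h)|$. Then
$$|G_i^P-G_i^{P'}|\le Z+H\Pr(\varsigma<H).$$
By (8), the total variance of $\varphi$ before $\varsigma$ is at most $3H^2+2HZ$. By (7),
$$Z\le\mathbf E\chi+3\kappa H+2\kappa Z.$$
Since $\kappa/S=\gamma$, the second term of (10) is at most $C\,\mathbf E\chi+C\gamma H$.

It remains to sum $\chi$ over the episodes. A step before $\varsigma$ is the $j$-th play of its pair for some $j\le2N(x_h)$, so its bonus is at most $10H\iota/(\gamma j)$. A block containing an episode with $\varsigma<H$ at least doubles $N(x)+1$ for some $x$, so there are at most $SA\log_2(T+1)$ such blocks. Therefore
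$$\sum_k\chi\le CHSA(\iota/\gamma+n)\log(2T)=\widetilde O(\gamma T),$$
where we used $\iota SA/\gamma=\gamma K$. ∎

### B.6 Proof of Lemma 6.6

Let $\Phi(Q)=\eta^{-1}\log(1+\sum_ie^{\eta Q_i})$. Then $\nabla\Phi(Q)=\lambda$, and
$$\Phi(Q+Y)\le\Phi(Q)+\lambda^\top Y+\tfrac\eta2\|Y\|_\infty^2.$$
Let $Y_j$ be the sum of $y_k$ over block $j$. Since the slacks are nonnegative,
$$\mathrm{Viol}_\tau\le\frac{\log(I+1)}\eta+\sum_{k<\tau}\lambda^\top y_k+\frac\eta2\sum_{\text{blocks before }\tau}\|Y_j\|_\infty^2.$$

Given $\Theta$ and the past, $y_k$ has mean $\bar y_k$. Both have norm at most $2H$. With the sums below taken over block $j$,
$$\frac\eta2\|Y_j\|_\infty^2\le\eta\Big\|\sum_k(y_k-\bar y_k)\Big\|_\infty^2+2\eta nH\sum_k\|\bar y_k\|_\infty,$$
and $2\eta nH=1/S$.

By Azuma's inequality, the martingale terms have total expectation at most $C\eta KH^2\log(2I)\le C\gamma T\log(2I)$. Finally,
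$$\frac{\log(I+1)}\eta\le\frac{4HS\log(I+1)}\gamma\le4\gamma T.\qquad∎$$

## C Proof of Theorem 5.2

The construction is a variant of the one in Jaksch et al. (2010). Put $m=\lfloor S/2\rfloor$ and $\epsilon=\frac1{32}\sqrt{HmA/T}\le\frac18$. The states are $(z,j)\in\{0,1\}\times\{1,\dots,m\}$. If $S$ is odd, add a copy of one state that is never entered. The loss is $z$.

For $\alpha\in\mathcal A^m$, action $a$ in state $(z,j)$ has the following effect. The index $j$ is redrawn uniformly. Independently, the bit $z$ is kept with probability $1-1/H$, and is otherwise redrawn from $\mathrm{Bernoulli}(\frac12-\epsilon\mathbf 1\{a=\alpha_j\})$. With $p_t=\Pr(a_t=\alpha_{j_t})$,
$$\mathbb Ez_{t+1}=(1-1/H)\,\mathbb Ez_t+(\tfrac12-\epsilon p_t)/H.\tag{11}$$

After $H$ steps, any two runs are within total variation $e^{-1}+\epsilon\le1/2$. So Assumption 3.1 holds with $\mathcal S_0=\mathcal S$.

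Sum (11) for the learner and for the policy $\alpha$ started from the same state. Their values of $\mathbb Ez_T$ differ by at most $\epsilon$. Hence the regret is at least
$$\epsilon\Big(T-H-\sum_{t<T}p_t\Big).$$

Draw $\alpha$ and $j_0$ uniformly, and let $N_j$ count the steps with $j_t=j$ and $a_t=\alpha_j$. Given $\alpha$, let $\mathbb P$ be the law of the trajectory, and let $\mathbb P_j$ be its law when the bias at index $j$ is removed. Then $\mathbb P_j$ does not depend on $\alpha_j$, so $\mathbb E_jN_j$ averages to $T/(mA)$.

The chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give
$$\mathrm{KL}(\mathbb P_j\|\mathbb P)\le8\epsilon^2\,\mathbb E_jN_j/H.$$
Under both laws, $N_j$ is at most a $\mathrm{Binomial}(T,1/m)$ variable, whose second moment is at most $2(T/m)^2$. By (6) and Jensen's inequality, on average over $\alpha$,
$$\mathbb EN_j\le\frac T{mA}+\frac Tm\cdot8\epsilon\sqrt{\frac T{HmA}}\le\frac{3T}{4m}.$$

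So $\sum_tp_t\le3T/4$ on average. Since $T\ge8H$ and $m\ge S/3$, some instance has regret at least $\epsilon T/8\ge\sqrt{HSAT}/450$. ∎
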